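# A SHORT PROOF THAT MULTI-LAYER OVER-PARAMETRIZED NETWORKS TRAIN IN SUBQUADRATIC TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Song, Zhang and Zhang showed that the Gram-Gauss-Newton method trains a deep, sparsely activated network at a linear rate, with a cost per iteration subquadratic in the width. We give a short proof of their theorem in its current, corrected form, in which the last layer is trained. Earlier proofs compare the network with its infinite-width limit through all layers. We instead observe that each layer turns a least eigenvalue $\mu$ into one of order at least $\sqrt\mu$, which absorbs the sampling error of that layer. This also lowers the required width. Finally, we show by a counterexample that the first formulation of the theorem is false, so a correction was necessary.

## 1 INTRODUCTION

Over-parametrization is one of the few settings in which the training of a deep network can be analyzed rigorously. In this setting, Gauss-Newton methods reduce the training error by a constant factor at every step (Zhang et al., 2019; Cai et al., 2019; Brand et al., 2021). Their drawback is the price of a step, since a network of width $m$ has $m\times m$ weight matrices. Song, Zhang and Zhang (SZZ) obtained linear convergence at a cost of $m^{2-\Omega(1)}$ per iteration.

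Two formulations of their theorem concern us. The *original* manuscript updates all layers of a network with a fixed activation threshold. That statement is false (Proposition 1.3). The authors' *revision* makes each threshold proportional to the norm of the layer input, has output weights $\pm1$ and a continuous last activation, and trains only the last layer. We prove the theorem of the revision, at full strength. We make no claim about updating the other layers.

The revision already gives a simple argument for the running time, so the remaining difficulty is convergence. There the revision compares the hidden vectors with infinite-width kernels layer by layer. To prevent exponential growth of the errors, it expands the kernel map in a power series and telescopes the resulting bounds on its slopes. But training needs only a lower bound on one eigenvalue, and we obtain this bound directly.

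**Our Contributions.**

- We replace the comparison through depth by a one-layer inequality, applied to the finite network itself (Lemma C.1). Apart from the norms, no error is carried from one layer to the next.
- We treat the whole training phase by one deterministic counting argument (Lemma D.2), without separate perturbation lemmas for the Jacobian and the Gram matrix.
- We derive every probabilistic estimate in the convergence proof from a single form of Bernstein's inequality (Lemma A.1).

### 1.1 Our Result

There are $n$ data points and $L\ge2$ layers. The threshold of each layer is $b$ standard deviations of its initial pre-activations. Let $\lambda_\ell\le1$ be the least eigenvalue of the kernel of layer $\ell$, the last of these being the neural tangent kernel (Section 2.2). Put

$$\lambda:=\sqrt{\lambda_1}\ \text{ if } L\ge3,\qquad \lambda:=\lambda_L\ \text{ if } L=2 .$$

**Theorem 1.1** (Convergence, informal version of Theorem D.1)**.** *Let $b=\sqrt{2\gamma\log m}\ge1$ for a constant $\gamma\in(0,1)$. Suppose that $\lambda>0$ and $m^{1-\gamma}\ge C(L^2+n^4\lambda^{-4})\log^9m$. With probability $1-e^{-\Omega(\log^2m)}$, the predictions $f_t$ of the Gram-Gauss-Newton method satisfy*

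$$\|f_{t+1}-y\|_2\le\tfrac13\|f_t-y\|_2\qquad\text{for all }t\ge0 .$$

The revision proves this contraction for $\mathrm{poly}(n)$ steps, with probability $1-1/\mathrm{poly}(n)$, under the condition

$$m^{1-\gamma}\ge Cn^4L^4\lambda_L^{-4}\lambda_*^{-4}\log^{O(1)}(mnL).$$

Here $\lambda_*\le1$ is the least eigenvalue among the kernels of layers $1,\dots,L-2$. Since $\lambda_*\le\lambda_1$ when $L\ge3$, that condition implies ours. We also recover the success probability claimed in the original.

**Theorem 1.2** (Runtime, informal version of Theorem B.1)**.** *At this width, each iteration costs $O(n^2m)\le O(m^{3/2})$.*

This is below the bound $\widetilde O(m^{1.8}L^2+m^{1.69}nL)$ of the original and the bound in the revision's main runtime theorem. The implementation is one of the simpler algorithms in the revision, and we include it for completeness. The sketching subroutine of the original (its Theorem 1.3) is neither used nor reproved.

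**Proposition 1.3** (Fixed thresholds, informal version of Proposition E.1)**.** *For the original network with $n=1$ and $L=\lceil\log_2m\rceil+2$, the output and the Jacobians of all layers vanish with probability $\Omega(1)$. Hence Theorem F.19 of the original fails under any width condition $m\ge\mathrm{poly}(n,L,1/\lambda_L)$.*

### 1.2 Related Work

**Second-order Methods.** Our induction on the residual and the distance travelled follows the pattern of Zhang et al. (2019), Cai et al. (2019), Brand et al. (2021) and SZZ. Writing the Gram matrix as a Hadamard product is standard, and is used for example by Soori et al. (2021).

**Over-parametrized Neural Networks.** We take the idea of counting neurons near their threshold from Du et al. (2019b). Song et al. (2021) and Yang et al. (2023) use it for shifted activations. The comparison with deep kernels, which we avoid, follows Du et al. (2019a). Allen-Zhu et al. (2019) propagate a different finite-width invariant, the pairwise separation of the data. Nguyen (2021) shortens the analysis of gradient descent by following only the last hidden features.

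**Conditioning and Depth.** The closest antecedent of our argument is Agarwal et al. (2021). They bound the least eigenvalue after a kernel map in terms of the one before, and iterate this bound at infinite width. Lemma C.1 is a version of their bound, which we prove by resampling. What we add is that, for an activation with a jump, the gain pays for the finite-width error at every layer. Our use of the Schur product theorem is as in Oymak & Soltanolkotabi (2020). The instability of norms under a fixed threshold, which underlies Proposition 1.3, was observed by Price et al. (2024) and in the revision.

**Roadmap.** Section 2 defines the model. Section 3 gives the algorithm and outlines the proof. Section 4 discusses open questions. The appendix contains the complete proofs.

## 2 PRELIMINARIES

### 2.1 Notations

We write $A\circ B$ for the entrywise product, $F[A]$ for the entrywise application of $F$, and $u_+=\max\{u,0\}$. A *correlation matrix* is positive semidefinite with unit diagonal. We repeatedly use the bound $\|A\|\le n\max_{i,j}|A_{ij}|$ on the spectral norm of an $n\times n$ matrix.

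Let $z$ be a standard Gaussian with density $\nu$, and let $b\ge1$. Set

$$p:=\Pr[z>b],\qquad k:=mp,\qquad \beta:=\mathbb E[z^2\mid z>b],\qquad N:=\beta k,\qquad \epsilon:=\frac{\log^3m}{\sqrt k}.$$

Thus $k$ is the expected number of neurons of a layer that fire. The Mills ratio bounds $bp\le\nu(b)\le(b+1/b)p$ and the identity $\beta=1+b\nu(b)/p$ give

$$bp\le\nu(b)\le2bp,\qquad 1+b^2\le\beta\le3b^2. \tag{1}$$

### 2.2 Problem Setup

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors. The labels satisfy $|y_i|\le\log^3m$, which covers the bounded labels of the revision.

**Initialization.** The entries of $W_1\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$ are independent $\mathcal N(0,2/m)$ variables. The vector $a\in\{\pm1\}^m$ is uniform and independent of them. Let $w_{\ell,r}$ be $\sqrt{m/2}$ times row $r$ of $W_\ell$. It is a standard Gaussian vector.

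**Architecture.** Put $h_{i,0}=x_i$ and $c_b=1/(2\beta p)$. On input $h$, a layer has threshold $\tau=\sqrt{2/m}\,b\|h\|_2$. Layers $\ell<L$ use the activation $u\mapsto\sqrt{c_b}\,u\mathbf 1[u>\tau]$. With $\phi(z):=z\mathbf 1[z>b]$, this reads

$$(h_{i,\ell})_r=\frac{\|h_{i,\ell-1}\|_2}{\sqrt N}\,\phi(z_{\ell,r,i}),\qquad z_{\ell,r,i}:=\frac{\langle w_{\ell,r},h_{i,\ell-1}\rangle}{\|h_{i,\ell-1}\|_2}.$$

Layer $L$ uses $u\mapsto\sqrt{c_b}\,(u-\tau)_+$. Write $h_i:=h_{i,L-1}$, and let $w_r(t)$ be the value of $w_{L,r}$ at time $t$. The predictions are

$$f_{t,i}=\frac1{\sqrt N}\sum_{r=1}^m a_r\,(s_{ri}(t))_+,\qquad s_{ri}(t):=\langle w_r(t),h_i\rangle-b\|h_i\|_2 .$$

**Jacobian.** Let $\sigma_{ri}(t):=\mathbf 1[s_{ri}(t)>0]$, and let $J_t$ be the Jacobian of $f_t$ in the variables $w_r$. The Gram matrix $G_t=J_tJ_t^\top$ has entries

$$(G_t)_{ij}=\frac{\langle h_i,h_j\rangle}{N}\sum_r\sigma_{ri}(t)\sigma_{rj}(t).$$

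With $e_t:=f_t-y$, a Gram-Gauss-Newton step picks any $g_t\in\mathbb R^n$ such that

$$\|G_tg_t-e_t\|_2\le\tfrac16\|e_t\|_2, \tag{2}$$

and subtracts $J_t^\top g_t$ from the weights:

$$w_r(t+1)=w_r(t)-\frac{a_r}{\sqrt N}\sum_j\sigma_{rj}(t)\,g_{t,j}\,h_j. \tag{3}$$

This covers exact solves, as well as sketched solves that reach the accuracy (2). Using $W_L$ as the variable only rescales $g_t$ and gives the same step.

**Kernels.** For standard Gaussians $z,z'$ that are jointly Gaussian with correlation $\rho$, let

$$\psi(\rho):=\frac{\mathbb E[\phi(z)\phi(z')]}{\beta p},\qquad \kappa(\rho):=\frac{\Pr[z>b,\ z'>b]}{p}.$$

Both take values in $[0,1]$ and equal $1$ at $\rho=1$. Define

$$(K_0)_{ij}=\langle x_i,x_j\rangle,\qquad K_\ell=\psi[K_{\ell-1}]\ \ (1\le \ell<L),\qquad K_L=\beta^{-1}\kappa[K_{L-1}]\circ K_{L-1},$$

and $\lambda_\ell:=\lambda_{\min}(K_\ell)$. The diagonal entries show that $\lambda_\ell\le1$ and $\lambda_L\le1/(1+b^2)$.

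## 3 TECHNIQUE OVERVIEW

### 3.1 Subquadratic Time

The weights enter the iteration only through the $m\times n$ matrix $S=(s_{ri})$, so it suffices to maintain this matrix.

> **Algorithm 1** Gram-Gauss-Newton on the last layer.
>
> 1. Compute $H=[h_1,\dots,h_n]$, $\Gamma=H^\top H$ and $S=(s_{ri}(0))$. Set $Q=0\in\mathbb R^{m\times n}$.
> 2. For $t=0,\dots,T-1$:
>    - Compute $f_t$ and $P=(\sigma_{ri}(t))$ from $S$.
>    - Form $G_t=(P^\top P)\circ\Gamma/N$ and solve $G_tg_t=f_t-y$.
>    - Set $U=\mathrm{diag}(a)\,P\,\mathrm{diag}(g_t)/\sqrt N$, then $S\leftarrow S-U\Gamma$ and $Q\leftarrow Q+U$.
> 3. Return $W_L(0)-\sqrt{2/m}\,QH^\top$.

### 3.2 Convergence Analysis

**Step 1: One layer.** If the correlation matrix of the inputs is at least $\mu I$, then each pre-activation contains independent noise of variance $\mu$. Resampling this noise switches off a firing neuron with probability $\Omega(\sqrt\mu)$. The activation jumps at the threshold, so the expected Gram matrix of the outputs has least eigenvalue $\Omega(\sqrt\mu)$.

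**Step 2: All layers.** Sampling $m$ neurons lowers the least eigenvalue by at most $2n\epsilon$. For our choice of $\mu$ we have $\sqrt\mu/9-2n\epsilon\ge\mu$, so the bound $\mu$ survives to every depth.

**Step 3: Training.** Only neurons that start near their threshold can switch. They are the only source of change in $G_t$ and the only source of nonlinearity in $f_t$, so one count controls both.

## 4 DISCUSSION AND FUTURE DIRECTIONS

For $L\ge3$ our proof never uses the kernels $K_2,\dots,K_L$. Apart from a union bound, depth enters only through the norms of the hidden vectors, which explains the additive term $L^2$. The factor $n^4$ comes from entrywise estimates and may be improvable. We leave open whether all layers of a suitably repaired network can be trained in subquadratic time at a width polynomial in $L$.

## REFERENCES

N. Agarwal, P. Awasthi and S. Kale. A deep conditioning treatment of neural networks. ALT, 2021. arXiv:2002.01523.

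Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

J. van den Brand, B. Peng, Z. Song and O. Weinstein. Training (overparametrized) neural networks in near-linear time. ITCS, 2021.

T. Cai et al. Gram-Gauss-Newton method: Learning overparameterized neural networks for regression problems. arXiv:1905.11675, 2019.

S. Du, J. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019a.

S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019b.

Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 2020.

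R. L. Plackett. A reduction formula for normal multivariate integrals. Biometrika 41, 1954.

I. Price et al. Deep neural network initialization with sparsity inducing activations. arXiv:2402.16184, 2024.

Z. Song, S. Yang and R. Zhang. Does preprocessing help training over-parameterized neural networks? NeurIPS, 2021.

Z. Song, L. Zhang and R. Zhang (SZZ). Training multi-layer over-parametrized neural network in subquadratic time. The *original* is the early manuscript that trains all layers. The *revision* is arXiv:2112.07628 as of January 2027, which also corrects the ITCS 2024 version.

S. Soori et al. TENGraD: Time-efficient natural gradient descent with exact Fisher-block inversion. arXiv:2106.03947, 2021.

H. Yang et al. Neural networks with sparse activation induced by large bias: Tighter analysis with bias-generalized NTK. arXiv:2301.00327, 2023.

G. Zhang, J. Martens and R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. NeurIPS, 2019.

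---

**Roadmap.** Section A proves two Gaussian estimates, and Section B bounds the running time. Sections C and D prove convergence. Section E contains the counterexample and is not used elsewhere.

## A PROBABILITY TOOLS

Throughout, $m$ exceeds a large absolute constant, and *with high probability* means with probability $1-e^{-\Omega(\log^2m)}$. Besides (1), the convergence proof uses three classical facts.

- *Bernstein's inequality.* Independent centered variables with $|Y_r|\le B$ and total variance at most $V$ satisfy $\Pr[|\sum_rY_r|>u]\le2\exp(-u^2/(2V+2Bu/3))$.
- *The Schur product theorem.* If $A,B\succeq0$, then $A\circ B\succeq0$.
- *Plackett's identity* (Plackett, 1954). For $|\rho|<1$, the derivative of $\Pr[z>b,z'>b]$ in the correlation $\rho$ is the joint density of $(z,z')$ at $(b,b)$.

**Lemma A.1** (Concentration)**.** *Suppose that $\epsilon\le1$. Let $X$ satisfy $\Pr[X\ne0]\le p$ and $|X|\le1+z^2+z'^2$, where $z,z'$ are standard Gaussians, possibly dependent. With high probability, independent copies $X_1,\dots,X_m$ satisfy*

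$$\Big|\frac1k\sum_rX_r-\frac{\mathbb E X}{p}\Big|\le\epsilon .$$

*Proof.* Let $Y=X\mathbf 1[|X|\le\log^2m]$. Then $\Pr[X\ne Y]=e^{-\Omega(\log^2m)}$, so with high probability $X_r=Y_r$ for all $r$. By Cauchy–Schwarz and $p\ge1/m$, we also have $|\mathbb EX-\mathbb EY|/p\le e^{-\Omega(\log^2m)}\le\epsilon/2$. Now apply Bernstein's inequality to the variables $Y_r-\mathbb EY$, with $B=2\log^2m$, $V=k\log^4m$ and $u=k\epsilon/2$. ∎

**Lemma A.2** (Crossing the threshold)**.** *For $\mu,\rho,\rho'\in[0,1]$,*

$$1-\kappa(1-\mu)\ge\sqrt\mu/3,\qquad|\kappa(\rho)-\kappa(\rho')|\le2b\sqrt{|\rho-\rho'|}.$$

*Proof.* Plackett's identity gives

$$\kappa'(\rho)=\frac{\nu(b)}{p}\cdot\frac{\exp\big(-\frac{b^2(1-\rho)}{2(1+\rho)}\big)}{\sqrt{2\pi(1-\rho^2)}}.$$

By (1), we have $0\le\kappa'(\rho)\le b/\sqrt{1-\rho}$ on $[0,1)$. Integrating gives the second claim. On $[1-b^{-2},1)$ we have

$$\kappa'(\rho)\ge \frac{b\,e^{-1/2}}{\sqrt{4\pi(1-\rho)}}\ge \frac{b}{6\sqrt{1-\rho}}.$$

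Integrating over $[1-\mu/b^2,1]\subseteq[1-\mu,1]$ gives the first claim. ∎

## B RUNTIME ANALYSIS

**Theorem B.1** (Formal version of Theorem 1.2)**.** *Suppose that $n^4\le m$ and that the matrices $G_t$ are invertible, as Theorem D.1 guarantees. Algorithm 1 performs the steps (3) using $O(n^2m)\le O(m^{3/2})$ arithmetic operations per iteration, and $O(nm(d+mL))$ operations outside the loop.*

*Proof.* By (3), a step subtracts $UH^\top$ from the matrix with rows $w_r^\top$. It therefore subtracts $UH^\top H=U\Gamma$ from $S$, which proves correctness. The products $P^\top P$ and $U\Gamma$ cost $O(n^2m)$, the solve costs $O(n^3)$, and the rest of an iteration costs $O(nm)$. Outside the loop we make one forward pass and compute $H^\top H$ and $QH^\top$. ∎

## C SPECTRAL PROPERTIES AT INITIALIZATION

### C.1 One Layer

**Lemma C.1** (Square-root gain)**.** *If a correlation matrix $\Sigma$ satisfies $\Sigma\succeq\mu I$ with $\mu\in(0,1]$, then*

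$$\kappa[\Sigma]\succeq\frac{\sqrt\mu}3I,\qquad\psi[\Sigma]\succeq\frac{\sqrt\mu}9I .$$

*Proof.* Let $F$ be either $\mathbf 1[\,\cdot>b]$ or $\phi/b$, applied coordinatewise. In both cases $F=0$ on $(-\infty,b]$ and $F\ge1$ on $(b,\infty)$. Take independent $u\sim\mathcal N(0,\Sigma-\mu I)$ and $\xi,\xi'\sim\mathcal N(0,\mu I)$, and put

$$z=u+\xi,\qquad z'=u+\xi',\qquad D=F(z)-F(z').$$

Given $u$, the vectors $z$ and $z'$ are independent and identically distributed. With $v=\mathbb E[F(z)\mid u]$, it follows that

$$\mathbb E[F(z)F(z)^\top]=\tfrac12\mathbb E[DD^\top]+\mathbb E[vv^\top]\succeq\tfrac12\mathbb E[DD^\top].$$

Given $u$, the coordinates of $D$ are independent and centered, so $\mathbb E[DD^\top]$ is diagonal. Moreover, $D_i^2\ge1$ when exactly one of $z_i,z_i'$ exceeds $b$. These two variables have correlation $1-\mu$, so Lemma A.2 gives

$$\tfrac12\mathbb E[D_i^2]\ge p\,(1-\kappa(1-\mu))\ge p\sqrt\mu/3 .$$

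For the two choices of $F$, the matrix $\mathbb E[F(z)F(z)^\top]$ equals $p\,\kappa[\Sigma]$ and $(\beta p/b^2)\,\psi[\Sigma]$ respectively. Since $\beta\le3b^2$, both claims follow. ∎

### C.2 All Layers

Let $\Sigma_\ell$ be the Gram matrix of the unit vectors $h_{i,\ell}/\|h_{i,\ell}\|_2$, and let $\Sigma:=\Sigma_{L-1}$. We use the width only through the following inequality, in which $c>0$ is a small absolute constant:

$$\epsilon\le c\,\min\Big\{\frac1L,\ \frac{\lambda^2}{n^2b^2}\Big\}. \tag{4}$$

It implies $n,L\le m$, so union bounds over $O(n^2L)$ events preserve high probability.

**Lemma C.2** (Inputs of the last layer)**.** *Under (4), with high probability, $\|h_i\|_2^2\in[1/2,2]$ for all $i$, and $\kappa[\Sigma]\circ\Sigma\succeq(\lambda/30)I$.*

*Proof.* Expose the layers $\ell=1,\dots,L-1$ in order. Given the earlier layers, the vectors $(z_{\ell,r,i})_{i\le n}$ for $r=1,\dots,m$ are independent with law $\mathcal N(0,\Sigma_{\ell-1})$. By Lemma A.1, with high probability every entry

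$$M_{ij}:=\frac{\langle h_{i,\ell},h_{j,\ell}\rangle}{\|h_{i,\ell-1}\|_2\|h_{j,\ell-1}\|_2}=\frac1{\beta k}\sum_r\phi(z_{\ell,r,i})\phi(z_{\ell,r,j})$$

is within $\epsilon$ of $\psi[\Sigma_{\ell-1}]_{ij}$.

On the diagonal, this says that each squared norm changes by a factor in $[1-\epsilon,1+\epsilon]$. So no hidden vector vanishes, and $L\epsilon\le1/2$ gives the claim about the norms. Also, $M_{ij}=(\Sigma_\ell)_{ij}\sqrt{M_{ii}M_{jj}}$ is within $\epsilon$ of $(\Sigma_\ell)_{ij}$. Hence

$$\max_{i,j}\big|(\Sigma_\ell-\psi[\Sigma_{\ell-1}])_{ij}\big|\le2\epsilon. \tag{5}$$

**Case $L\ge3$.** Let $\mu=\lambda^2/100$. By (4), we have $2n\epsilon\le\lambda^2/900$. Since $\psi[\Sigma_0]=K_1\succeq\lambda^2I$, (5) gives $\Sigma_1\succeq\mu I$. If $\Sigma_{\ell-1}\succeq\mu I$, then Lemma C.1, (5) and $\lambda\le1$ give

$$\lambda_{\min}(\Sigma_\ell)\ge\frac\lambda{90}-\frac{\lambda^2}{900}\ge\mu .$$

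By induction $\Sigma\succeq\mu I$, so Lemma C.1 gives $\kappa[\Sigma]-(\lambda/30)I\succeq0$. Taking the Schur product with $\Sigma$ proves the claim, because $I\circ\Sigma=I$.

**Case $L=2$.** The entries of $\Sigma$ and $K_1$ lie in $[0,1]$, and by (5) they differ by at most $2\epsilon$. By Lemma A.2, the entries of $\kappa[\Sigma]\circ\Sigma$ and $\kappa[K_1]\circ K_1=\beta K_2$ differ by at most $3b\sqrt{2\epsilon}$. The least eigenvalue is therefore at least $\beta\lambda-3nb\sqrt{2\epsilon}$, which is at least $\lambda/30$ by (4). ∎

## D CONVERGENCE ANALYSIS

**Theorem D.1** (Formal version of Theorem 1.1)**.** *There is an absolute constant $C$ with the following property. Let $L\ge2$, $b\ge1$ and $\lambda>0$, and suppose that*

$$k\ge C\,(L^2+n^4\lambda^{-4})\log^8m .$$

*With probability $1-e^{-\Omega(\log^2m)}$ over the initialization, along every sequence of steps obeying (2) and (3), each $G_t$ is invertible and $\|f_{t+1}-y\|_2\le\frac13\|f_t-y\|_2$ for all $t\ge0$.*

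For $b=\sqrt{2\gamma\log m}$, (1) gives $k\ge m\nu(b)/(2b)=\Omega(m^{1-\gamma}/\sqrt{\log m})$, so Theorem 1.1 follows.

### D.1 A Deterministic Contraction

**Lemma D.2.** *Let $\Lambda,R>0$ and $B_i:=\{r:|s_{ri}(0)|\le R\}$. Suppose that $\|h_i\|_2^2\le2$ for all $i$, and that*

$$\text{(a) }\ G_0\succeq\Lambda I,\qquad\text{(b) }\ R\ge\frac{5\sqrt n\,\|e_0\|_2}{\Lambda\sqrt N},\qquad\text{(c) }\ \max_i|B_i|\le\frac{\Lambda N}{20n}.$$

*Then each $G_t$ is invertible and $\|e_{t+1}\|_2\le\frac13\|e_t\|_2$ for all $t$.*

*Proof.* We prove by induction that

$$\|e_t\|_2\le3^{-t}\|e_0\|_2,\qquad|s_{ri}(t)-s_{ri}(0)|\le(1-3^{-t})R\quad\text{for all }r,i. \tag{6}$$

Both bounds hold at $t=0$. Assume that they hold at time $t$.

**Part 1. The step is short.** For $r\notin B_i$ we have $\sigma_{ri}(t)=\sigma_{ri}(0)$. Thus, by (c),

$$|(G_t-G_0)_{ij}|\le\frac{2(|B_i|+|B_j|)}N\le\frac\Lambda{5n},$$

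and (a) gives $G_t\succeq\frac45\Lambda I$. By (2),

$$\|g_t\|_2\le\frac5{4\Lambda}\cdot\frac76\|e_t\|_2\le\frac{3}{2\Lambda}\|e_t\|_2 .$$

By (3) and (b),

$$|s_{ri}(t+1)-s_{ri}(t)|\le\frac{2\sqrt n\,\|g_t\|_2}{\sqrt N}\le\frac23\cdot3^{-t}R .$$

This proves the second bound of (6) at time $t+1$.

**Part 2. The residual contracts.** The function $u\mapsto u_+$ is nondecreasing and 1-Lipschitz. So there are $\bar\sigma_{ri}\in[0,1]$ with

$$(s_{ri}(t+1))_+-(s_{ri}(t))_+=\bar\sigma_{ri}\,\big(s_{ri}(t+1)-s_{ri}(t)\big).$$

For $r\notin B_i$ the sign of $s_{ri}$ is unchanged through time $t+1$, so we may take $\bar\sigma_{ri}=\sigma_{ri}(t)$. Substituting (3) and using $a_r^2=1$ gives the exact identity

$$e_{t+1}=e_t-\bar Gg_t,\qquad\bar G_{ij}:=\frac{\langle h_i,h_j\rangle}N\sum_r\bar\sigma_{ri}\,\sigma_{rj}(t).$$

Only indices $r\in B_i$ contribute to $(G_t-\bar G)_{ij}$, so $\|G_t-\bar G\|\le\Lambda/10$ by (c). Therefore

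$$\|e_{t+1}\|_2\le\|e_t-G_tg_t\|_2+\|G_t-\bar G\|\,\|g_t\|_2\le\Big(\frac16+\frac3{20}\Big)\|e_t\|_2\le\frac13\|e_t\|_2 .$$

This completes the induction. ∎

### D.2 Proof of Theorem D.1

Since $1/m\le p\le e^{-b^2/2}$, we have $b^2\le2\log m$. So the width condition implies (4) when $C$ is large. Fix the first $L-1$ layers so that the conclusion of Lemma C.2 holds, and write $z_{ri}:=z_{L,r,i}$. The vectors $(z_{ri})_{i\le n}$ are independent with law $\mathcal N(0,\Sigma)$, and $s_{ri}(0)=\|h_i\|_2(z_{ri}-b)$. Set

$$\Lambda:=\frac\lambda{100\beta},\qquad R:=\frac{10n\epsilon}{\Lambda\sqrt\beta}.$$

By (1) and (4), both $bR$ and $\epsilon$ are $O(c\lambda/n)$, with absolute implied constants. We check each hypothesis of Lemma D.2, with high probability, using Lemma A.1.

**(a)** Take $X_r=\mathbf 1[z_{ri}>b,\ z_{rj}>b]$. Then $\beta(G_0)_{ij}/(\|h_i\|_2\|h_j\|_2)$ is within $\epsilon$ of $(\kappa[\Sigma]\circ\Sigma)_{ij}$. By Lemma C.2,

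$$\lambda_{\min}(G_0)\ge\frac{\lambda/30-n\epsilon}{2\beta}\ge\Lambda .$$

**(b)** Take $X_r=a_r(z_{ri}-b)_+$, which has mean zero. Since $\beta\ge2$,

$$|f_{0,i}|\le\frac{\sqrt2\,k\epsilon}{\sqrt N}\le\sqrt k\,\epsilon=\log^3m .$$

Hence $\|e_0\|_2\le2\sqrt{nk}\,\epsilon$, and (b) follows from the choice of $R$.

**(c)** Take $X_r=\mathbf 1[|z_{ri}-b|\le2R]$, which equals $1$ for every $r\in B_i$. On the interval $[b-2R,b+2R]$, the Gaussian density is at most $\nu(b)e^{2bR}\le4bp$. So $\mathbb EX_r\le16bRp\le p$, and for small $c$,

$$|B_i|\le(16bR+\epsilon)k\le\frac{\lambda k}{2000n}=\frac{\Lambda N}{20n}.$$

A union bound and Lemma D.2 finish the proof. ∎

## E A COUNTEREXAMPLE FOR FIXED THRESHOLDS

**Proposition E.1** (Formal version of Proposition 1.3)**.** *Fix $\gamma\in(0,1)$, and let $b=\sqrt{2\gamma\log m}$, $n=1$ and $L\ge\lceil\log_2m\rceil+2$. Let every layer use the activation $u\mapsto\sqrt{c_b}\,u\mathbf 1[u>\sqrt{2/m}\,b]$. For large $m$, with probability $\Omega(1)$, no neuron of layer $L$ fires at initialization.*

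*Proof.* Let $q_\ell=\|h_{1,\ell}\|_2^2$. Given $q_{\ell-1}=q\in(0,1]$, we have

$$q_\ell=\frac qN\sum_rz_r^2\,\mathbf 1[\sqrt q\,z_r>b] \tag{7}$$

with independent standard Gaussians $z_r$. For $u\ge b$, the inequality $1/q-1\ge\log(1/q)$ gives $\nu(u/\sqrt q)\le q^{b^2/2}\nu(u)$. Substituting $u=\sqrt q\,z$ shows that the mean of (7) is at most $q^{(b^2-1)/2}$, which is at most $q^4$ once $b\ge3$. Its variance is $O(1/k)$, because $\mathbb E[z^j\mathbf 1[z>b]]=\Theta(b^jp)$ for each fixed $j$.

Suppose that $q\le e^{-x}$. By Markov's inequality, $\Pr[q_\ell>e^{-2x}]\le e^{-2x}$. For $x\le1$, Chebyshev's inequality also bounds this probability by $O(1/(kx^2))$. Put $x_\ell=2^{\ell-1}A/\sqrt k$ for a large constant $A\ge1$. The Chebyshev bounds over $x_\ell\le1$ sum to $O(A^{-2})\le1/4$. The Markov bounds over $x_\ell>1$ sum to less than $1/4$. So, given $q_1\le e^{-x_1}$, with probability at least $1/2$ we have $q_\ell\le e^{-x_\ell}$ for every $\ell$.

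The variable $q_1$ is a sum of independent terms. It has mean $1$ and variance $\Theta(1/k)$, and the third absolute central moments of the terms total $O(k^{-2})$. By Lyapunov's central limit theorem, $q_1\le1-A/\sqrt k\le e^{-x_1}$ with probability $\Omega(1)$.

Thus $q_{L-1}\le e^{-x_{L-1}}\le e^{-\sqrt m}$ with probability $\Omega(1)$. Given this event, some neuron of layer $L$ fires with probability at most $m\Pr[z>be^{\sqrt m/2}]=o(1)$. ∎

**Remark E.2.** On this event the output is zero for every $a$. The Jacobian of every layer is also zero, since it contains the firing pattern of layer $L$ as a factor. With $y=1$, no update of the form $J_\ell^\top g$ changes the weights, and the error stays equal to $1$.

Yet $\lambda_L=1/\beta=\Theta(1/\log m)$, so for $L=\lceil\log_2m\rceil+2$ every polynomial width condition holds once $m$ is large. Taking $\gamma=1/5$, as the original does, contradicts its Theorem F.19.

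Our $c_b$ is the normalizing constant used in the proof of the original's Lemma G.6. Its Definition F.2 prints a smaller one. The proposition holds for that constant too, since it only shrinks the right side of (7), which is nondecreasing in $q$.
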